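# A Short Convergence Proof for Distributed Learning with Compressed Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed training saves communication by compressing the messages that workers send. The `DIANA` method of Mishchenko, Gorbunov, Takáč and Richtárik [8] compresses the difference between a gradient and a memory vector. Their main theorem gives a linear rate on regularized strongly convex problems, up to a term caused by gradient noise. Existing proofs track the model and the memory through two coupled recursions, and the shorter ones lose constants. In this work we prove the theorem, with its original constants and its full range of parameters, by comparing `DIANA` with *uncompressed* `SGD`. The two updates have the same mean, so the difference of their second moments does not depend on the origin. With the origin at the current memory, the comparison reduces to the theorem's own condition on the parameters. The same comparison yields the nonconvex theorem of [8] with better constants.

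## 1. Introduction

When training data are spread over many machines, each optimization step requires the machines to report gradients to a server. Methods such as `QSGD` [1] and `TernGrad` [12] shorten these reports by random quantization. The resulting error grows with the vector being quantized, and local gradients need not vanish at the solution. `DIANA` [8] avoids this obstacle by first subtracting a memory vector that learns the local gradient at the solution.

**The original analysis.** The proof of the main theorem [8, Theorem 4.4] computes the variance of the quantizer (Lemma B.2 there) and passes it through two nested expectations (Lemma F.1). It then derives a recursion for the memory error with a negative remainder (Lemma F.2). This recursion is added to one for the model, and the leftover terms are shown to be nonpositive block by block.

**Later analyses.** Horváth et al. [7] treat general unbiased compressors. Gorbunov, Hanzely and Richtárik [5] obtain a rate from a general theorem on two coupled recursions. Their argument, presented again in [4], is the simplest earlier one that we know. It discards the negative remainder and splits the compression error by Young's inequality, so it recovers the complexity only up to constants. Related frameworks cover dependent compressors [3], other memory updates [11] and bidirectional compression [10].

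**The problem.** Given differentiable functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and a proper closed convex function $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, consider

$$
\min_{x\in\mathbb R^d} f(x)+R(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm. Sums over $i$ run from $1$ to $n$. For a solution $x^*$ of (1), we put $h_i^*:=\nabla f_i(x^*)$ and $h^*:=\nabla f(x^*)$. The symbol $\mathbf E_k$ denotes expectation conditional on everything that precedes iteration $k$.

## 2. Contributions

**Table 1.** Stepsize restrictions under which each analysis contracts the Lyapunov function (4) by the factor $1-\gamma\mu$. The parameters are defined in Sections 3 and 4, and $\omega:=1/\alpha_p-1$. Each analysis also restricts $\alpha$ and $c$.

| analysis | $\gamma\mu$ at most | $\gamma$ at most | gives Theorem 4.4 | avoids coupled recursions |
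|---|---|---|---|---|
| This work | $\alpha$ | $\frac{2}{(\mu+L)(1+c\alpha)}$ | ✓ | ✓ |
| Original [8] | $\alpha$ | $\frac{2}{(\mu+L)(1+c\alpha)}$ | ✓ | ✗ |
| Horváth et al. [7] | $\frac\alpha2$ | $\frac{2}{(\mu+L)(1+c\alpha+2\omega/n)}$ | ✗ | ✗ |
| Gorbunov et al. [5] | $\alpha-\frac{2\omega}{nc}$ | $\frac{1}{L(1+c\alpha+2\omega/n)}$ | ✗ | ✗ |

⋄ **Comparison with uncompressed SGD.** We show that one step of `DIANA`, with the model and the memory measured together, is no worse in mean square than one uncompressed step (Lemma 4.3). The proof evaluates a constant polynomial at one point. It uses neither smoothness nor convexity, and the solution $x^*$ does not appear in it.

⋄ **A short proof in the strongly convex case.** After the comparison, the main theorem of [8] follows from the textbook estimate for a gradient step (Theorem 4.4). We need no separate bound on the compressed gradient, no separate recursion for the memory, and no Young's inequality. The complete proof is in Appendices B and C.

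⋄ **The nonconvex case.** The same lemma proves the nonconvex theorem of [8] with a larger admissible stepsize and a smaller bound (Theorem 5.2).

## 3. The Algorithm

We recall the method of [8] with a constant stepsize and no momentum, which is the setting of both theorems.

> **Algorithm 1.** `DIANA` [8]
>
> **Input:** stepsizes $\alpha,\gamma>0$ and vectors $x^0,h_1^0,\dots,h_n^0\in\mathbb R^d$.
>
> For $k=0,1,\dots$:
>
> 1. Worker $i$ draws a stochastic gradient $g_i^k$ at $x^k$ and forms $\Delta_i^k=g_i^k-h_i^k$.
> 2. It sends $\hat\Delta_i^k\sim\mathrm{Quant}_p(\Delta_i^k)$ and sets $h_i^{k+1}=h_i^k+\alpha\hat\Delta_i^k$.
> 3. The server forms $\hat g^k=\frac1n\sum_i(h_i^k+\hat\Delta_i^k)$ and sets $x^{k+1}=\operatorname{prox}_{\gamma R}(x^k-\gamma\hat g^k)$.

Here $\operatorname{prox}_{\gamma R}(y)$ is the minimizer of $\gamma R(\cdot)+\frac12\|\cdot-y\|^2$. We also write $g^k:=\frac1n\sum_i g_i^k$ and $h^k:=\frac1n\sum_i h_i^k$.

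**Assumption 3.1 (Stochastic gradients).** Given the past, the workers sample and quantize independently of each other. Their gradients satisfy

$$
\mathbf E_k g_i^k=\nabla f_i(x^k),\qquad \mathbf E\|g_i^k-\nabla f_i(x^k)\|^2\le\sigma_i^2 .
$$

We put $\sigma^2:=\frac1n\sum_i\sigma_i^2$.

**Quantization.** Fix $1\le p\le\infty$ and a partition of the coordinates into blocks. Let $\tilde d$ be the largest block size.

**Definition 3.2 (Block $p$-quantization [8]).** To sample $\hat\Delta\sim\mathrm{Quant}_p(\Delta)$, leave the zero blocks of $\Delta$ unchanged. In each nonzero block $v$, replace the entry $v_j$ by $\|v\|_p\operatorname{sign}(v_j)$ with probability $|v_j|/\|v\|_p$, and by $0$ otherwise. The choices for different entries may be dependent.

The quality of this operator is measured by

$$
\alpha_p:=\inf_{0\ne v\in\mathbb R^{\tilde d}}\frac{\|v\|^2}{\|v\|_1\|v\|_p}\in(0,1]. \tag{2}
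$$

**Lemma 3.3 (Moments; cf. [8]).** If $\hat\Delta\sim\mathrm{Quant}_p(\Delta)$ for a fixed vector $\Delta$, then

$$
\mathbf E\hat\Delta=\Delta,\qquad \alpha_p\,\mathbf E\|\hat\Delta\|^2\le\|\Delta\|^2. \tag{3}
$$

We use nothing else about the quantizer. Our theorems therefore also hold for the general unbiased compressors of [7], with $\alpha_p$ replaced by $1/(1+\omega)$.

**Relation to uncompressed SGD.** Starting from the same state $(x^k,h_1^k,\dots,h_n^k)$, imagine the following *reference step*. The server uses $g^k$ in place of $\hat g^k$. Worker $i$ overwrites its memory with $g_i^k$ with probability $\alpha$, and keeps it otherwise. This is ordinary proximal `SGD`, together with a memory that has no effect on the model.

Randomly refreshed memories are familiar from variance reduction [6] and from `Rand-DIANA` [11]. Here the refresh serves only as a point of comparison.

## 4. Theory: Strongly Convex Case

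We use the following two properties of a differentiable function $\phi$, with constants $0<\mu\le L$.

**Assumption 4.1 ($L$-smoothness).** For all $x,y$, we have $\phi(x)\le\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac L2\|x-y\|^2$.

**Assumption 4.2 ($\mu$-strong convexity).** For all $x,y$, we have $\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac\mu2\|x-y\|^2$.

The Lyapunov function of [8] is

$$
V^k:=\|x^k-x^*\|^2+c\gamma^2H^k,\qquad H^k:=\frac1n\sum_i\|h_i^k-h_i^*\|^2, \tag{4}
$$

where $c\ge0$ is a weight satisfying

$$
\frac{1+nc\alpha^2}{1+nc\alpha}\le\alpha_p. \tag{5}
$$

We measure the `DIANA` step and the reference step from an arbitrary origin $z=(z_0,z_1,\dots,z_n)\in(\mathbb R^d)^{n+1}$. Their second moments are, respectively,

$$
\begin{aligned}
A_k(z)&:=\mathbf E_k\Big[\|\hat g^k-z_0\|^2+\frac cn\sum_i\|h_i^{k+1}-z_i\|^2\Big],\\
B_k(z)&:=\mathbf E_k\Big[\|g^k-z_0\|^2+\frac cn\sum_i\big((1-\alpha)\|h_i^k-z_i\|^2+\alpha\|g_i^k-z_i\|^2\big)\Big].
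\end{aligned}
$$

The expectations are conditional, so $z$ may depend on the past.

**Lemma 4.3 (Comparison).** Under Assumption 3.1 and condition (5), we have $A_k(z)\le B_k(z)$ for every $z$.

**Theorem 4.4 ([8, Theorem 4.4]).** Let every $f_i$ be $L$-smooth and $\mu$-strongly convex. Suppose that Assumption 3.1 and condition (5) hold, and that

$$
\gamma\le\min\Big\{\frac\alpha\mu,\ \frac{2}{(\mu+L)(1+c\alpha)}\Big\}. \tag{6}
$$

Then the iterates of Algorithm 1 satisfy, for every $k\ge0$,

$$
\mathbf EV^k\le(1-\gamma\mu)^kV^0+\frac\gamma\mu(1+nc\alpha)\frac{\sigma^2}{n}. \tag{7}
$$

**Proof sketch.** The two steps have equal means, so $A_k-B_k$ does not depend on $z$. At the current memory, $z=(h^k,h_1^k,\dots,h_n^k)$, only the vectors $\Delta_i^k$ and $\hat\Delta_i^k$ remain, and (5) gives the sign. This is Lemma 4.3. We then choose the origin determined by $x^*$, for which $\mathbf E_kV^{k+1}\le\gamma^2A_k(z)\le\gamma^2B_k(z)$. The last expression contains no compression and is bounded as for `SGD`.

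The parameter choice of [8] now gives the usual complexity.

**Corollary 4.5 ([8]).** Take $\alpha=\alpha_p/2$, $c=4(1-\alpha_p)/(n\alpha_p^2)$ and the largest $\gamma$ allowed by (6). Then (5) holds, because $1+nc\alpha^2=2-\alpha_p=\alpha_p(1+nc\alpha)$. The first term of (7) is at most $\varepsilon$ once $k\ge\frac1{\gamma\mu}\log\frac{V^0}{\varepsilon}$, where

$$
\frac1{\gamma\mu}=\max\Big\{\frac2{\alpha_p},\ \Big(\frac L\mu+1\Big)\Big(\frac12-\frac1n+\frac1{n\alpha_p}\Big)\Big\}.
$$

## 5. Theory: Nonconvex Case

Lemma 4.3 does not require convexity, so it applies here unchanged. As in [8], we suppose that a minimizer $x^*$ exists and limit the disagreement between workers.

**Assumption 5.1 (Bounded data dissimilarity).** For some $\zeta\ge0$ and all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Theorem 5.2.** Let $R$ be constant and $f$ be $L$-smooth. Suppose that Assumptions 3.1 and 5.1 and condition (5) hold, and that $D:=2-L\gamma(1+c\alpha)>0$. If $K\ge1$ and $\bar x^K$ is drawn uniformly from $x^0,\dots,x^{K-1}$, then

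$$
\mathbf E\|\nabla f(\bar x^K)\|^2\le\frac{2\Lambda^0}{\gamma DK}+\frac{L\gamma}{D}\Big((1+nc\alpha)\frac{\sigma^2}{n}+4c\alpha\zeta^2\Big),
$$

where $\Lambda^k:=f(x^k)-f(x^*)+\frac{cL\gamma^2}{2}H^k$.

This implies [8, Theorem 5.2], which has $2-L\gamma(1+2c\alpha)$ in place of $D$ and $1+2nc\alpha$ in place of $1+nc\alpha$.

## 6. Discussion

The algorithm, the Lyapunov function and conditions (5) and (6) are due to [8]. So is the underlying cancellation: our constant $A_k-B_k$ is the conditional expectation of the remainder $n^{-2}\sum_{i,l}T_i^k(l)$ in their proof. The invariance under a change of origin is a form of the classical parallel axis theorem. Our contribution is to compare with the reference step and to move the origin to the memory. This produces the cancellation without deriving either recursion.

We have kept the hypotheses of [8], and other analyses cover settings outside them. When $\alpha_p<1$, condition (5) forces $\alpha<\alpha_p$, whereas [3, 5, 7] permit $\alpha=\alpha_p$. Also, for convex $f_i$, the results of [3, 5] need strong convexity only of the average $f$.

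## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, *QSGD: Communication-efficient SGD via gradient quantization and encoding*, in Advances in Neural Information Processing Systems, 2017.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] L. Condat and P. Richtárik, *MURANA: A generic framework for stochastic variance-reduced optimization*, arXiv:2106.03056 (2021).

[4] E. Gorbunov, *Unified analysis of SGD-type methods*, arXiv:2303.16502 (2023).

[5] E. Gorbunov, F. Hanzely, and P. Richtárik, *A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent*, arXiv:1905.11261 (2019).

[6] T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams, *Variance reduced stochastic gradient descent with neighbors*, in Advances in Neural Information Processing Systems, 2015.

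[7] S. Horváth, D. Kovalev, K. Mishchenko, S. Stich, and P. Richtárik, *Stochastic distributed learning with gradient quantization and variance reduction*, arXiv:1904.05115 (2019).

[8] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, *Distributed learning with compressed gradient differences*, arXiv:1901.09269 (2019). Statement numbers refer to the revised version.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[10] C. Philippenko and A. Dieuleveut, *Bidirectional compression in heterogeneous settings for distributed or federated learning with partial participation: tight convergence guarantees*, arXiv:2006.14591 (2020).

[11] E. Shulgin and P. Richtárik, *Shifted compression framework: Generalizations and improvements*, arXiv:2206.10452 (2022).

[12] W. Wen, C. Xu, F. Yan, C. Wu, Y. Wang, Y. Chen, and H. Li, *TernGrad: Ternary gradients to reduce communication in distributed deep learning*, in Advances in Neural Information Processing Systems, 2017.

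## Appendix A. Basic Identities and Inequalities

We quote two textbook facts from the analysis of deterministic proximal gradient descent. Both are also used without proof in [8].

**Proximal step.** The map $\operatorname{prox}_{\gamma R}$ is $1$-Lipschitz, and a solution of (1) satisfies $x^*=\operatorname{prox}_{\gamma R}(x^*-\gamma h^*)$; see [2]. Hence, for every $y$,

$$
\|\operatorname{prox}_{\gamma R}(y)-x^*\|\le\|y-x^*+\gamma h^*\|. \tag{8}
$$

**Smoothness and strong convexity.** Let $\phi$ be $L$-smooth and $\mu$-strongly convex, and put $e=x-y$ and $a=\nabla\phi(x)-\nabla\phi(y)$. Then $(\mu+L)\langle a,e\rangle\ge\mu L\|e\|^2+\|a\|^2$ by [9, Theorems 2.1.5 and 2.1.12]. Since $2L\ge\mu+L$, this gives

$$
2\langle a,e\rangle\ge\mu\|e\|^2+\frac{2}{\mu+L}\|a\|^2. \tag{9}
$$

## Appendix B. Quantization Lemmas

**Proof of Lemma 3.3.** The quantized $j$-th entry of a block $v$ has mean $v_j$ and second moment $\|v\|_p|v_j|$. The quantized block therefore has second moment $\|v\|_1\|v\|_p$. This is at most $\|v\|^2/\alpha_p$ by (2), after padding $v$ with zeros to length $\tilde d$. Summing over the blocks gives (3). ∎

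**Proof of Lemma 4.3.** Both $A_k$ and $B_k$ are quadratic polynomials in $z$ with quadratic part $\|z_0\|^2+\frac cn\sum_i\|z_i\|^2$. Their linear parts also agree, because $\mathbf E_k\hat\Delta_i^k=\mathbf E_k\Delta_i^k$ gives

$$
\mathbf E_k\hat g^k=\mathbf E_kg^k,\qquad \mathbf E_kh_i^{k+1}=(1-\alpha)h_i^k+\alpha\,\mathbf E_kg_i^k .
$$

Thus $A_k-B_k$ is constant. Evaluating it at $z=(h^k,h_1^k,\dots,h_n^k)$, we get

$$
\begin{aligned}
A_k-B_k&=\mathbf E_k\Big[\Big\|\frac1n\sum_i\hat\Delta_i^k\Big\|^2-\Big\|\frac1n\sum_i\Delta_i^k\Big\|^2+\frac cn\sum_i\big(\alpha^2\|\hat\Delta_i^k\|^2-\alpha\|\Delta_i^k\|^2\big)\Big]\\
&=\frac1{n^2}\sum_i\Big[(1+nc\alpha^2)\,\mathbf E_k\|\hat\Delta_i^k\|^2-(1+nc\alpha)\,\mathbf E_k\|\Delta_i^k\|^2\Big].
\end{aligned} \tag{10}
$$

The cross terms cancel by independence: for $i\ne j$, both $\langle\hat\Delta_i^k,\hat\Delta_j^k\rangle$ and $\langle\Delta_i^k,\Delta_j^k\rangle$ have conditional mean $\langle\mathbf E_k\Delta_i^k,\mathbf E_k\Delta_j^k\rangle$. Every summand in the last line is nonpositive by (5) and (3). ∎

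**Remark.** Condition (5) is also necessary for the comparison to hold on all inputs. The infimum in (2) is attained at a unit vector. If every $\Delta_i^k$ equals this vector on a largest block and vanishes elsewhere, then (3) is an equality, and (10) is positive whenever (5) fails.

## Appendix C. Proof of Theorem 4.4

Let $s_k:=\frac1n\sum_i\mathbf E_k\|g_i^k-\nabla f_i(x^k)\|^2$, so that $\mathbf Es_k\le\sigma^2$. By independence, $g^k$ has conditional variance $s_k/n$. Writing each second moment in $B_k$ as a squared mean plus a variance gives

$$
B_k(z)=\|\nabla f(x^k)-z_0\|^2+\frac cn\sum_i\Big((1-\alpha)\|h_i^k-z_i\|^2+\alpha\|\nabla f_i(x^k)-z_i\|^2\Big)+(1+nc\alpha)\frac{s_k}{n}. \tag{11}
$$

Put $e:=x^k-x^*$ and $a_i:=\nabla f_i(x^k)-h_i^*$. Choose $z_0=h^*+e/\gamma$ and $z_i=h_i^*$. By (8), we have $\|x^{k+1}-x^*\|\le\gamma\|\hat g^k-z_0\|$. Lemma 4.3 and (11) then yield

$$
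\begin{aligned}
\mathbf E_kV^{k+1}&\le\gamma^2A_k(z)\le\gamma^2B_k(z)\\
&=\Big\|e-\frac\gamma n\sum_ia_i\Big\|^2+\frac{c\alpha\gamma^2}{n}\sum_i\|a_i\|^2+(1-\alpha)c\gamma^2H^k+\gamma^2(1+nc\alpha)\frac{s_k}{n}.
\end{aligned}
$$

By convexity of $\|\cdot\|^2$, the first two terms together are at most

$$
\frac1n\sum_i\Big(\|e\|^2-2\gamma\langle a_i,e\rangle+\gamma^2(1+c\alpha)\|a_i\|^2\Big)\le(1-\gamma\mu)\|e\|^2,
$$

where we used (9) and the bound $\gamma(1+c\alpha)\le\frac2{\mu+L}$ from (6). Condition (6) also gives $1-\alpha\le1-\gamma\mu$ and $\gamma\mu\le1$. Taking expectations, we obtain

$$
\mathbf EV^{k+1}\le(1-\gamma\mu)\,\mathbf EV^k+\gamma^2(1+nc\alpha)\frac{\sigma^2}{n}.
$$

Iterating this bound and using $\sum_{j\ge0}(1-\gamma\mu)^j=\frac1{\gamma\mu}$ proves (7). ∎

## Appendix D. Proof of Theorem 5.2

Since $R$ is constant, $x^{k+1}=x^k-\gamma\hat g^k$ and $h^*=0$. Write $G:=\nabla f(x^k)$. The vectors $\nabla f_i(x^k)-G-h_i^*$ sum to zero, so

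$$
\frac1n\sum_i\|\nabla f_i(x^k)-h_i^*\|^2=\|G\|^2+\frac1n\sum_i\|(\nabla f_i(x^k)-G)-h_i^*\|^2\le\|G\|^2+4\zeta^2. \tag{12}
$$

The last step uses $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$ and Assumption 5.1 at $x^k$ and at $x^*$.

Choose $z=(0,h_1^*,\dots,h_n^*)$. Smoothness of $f$ and $\mathbf E_k\hat g^k=G$ give

$$
\mathbf E_k\Lambda^{k+1}\le f(x^k)-f(x^*)-\gamma\|G\|^2+\frac{L\gamma^2}{2}A_k(z).
$$

Identity (11) relies only on Assumption 3.1. Combining it with Lemma 4.3 and (12), we get

$$
A_k(z)\le(1+c\alpha)\|G\|^2+cH^k+4c\alpha\zeta^2+(1+nc\alpha)\frac{s_k}{n}.
$$

Substituting and taking expectations gives

$$
\mathbf E\Lambda^{k+1}+\frac{\gamma D}{2}\,\mathbf E\|\nabla f(x^k)\|^2\le\mathbf E\Lambda^k+\frac{L\gamma^2}{2}\Big((1+nc\alpha)\frac{\sigma^2}{n}+4c\alpha\zeta^2\Big).
$$

All terms are nonnegative, and they are finite by induction on $k$. Sum over $k=0,\dots,K-1$, drop $\mathbf E\Lambda^K$, and divide by $\gamma DK/2$ to obtain the claim. ∎
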